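\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathscr{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dhat}{\hat d}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{On the worst-case performance of the pursuit learning algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pursuit learning is a classical estimator algorithm for learning automata. Martin and Tilak proved that it is $\eps$-optimal with the tuning sequence $\lambda_t=1-\theta^{1/t}$, where $\theta=e^{-b}$ and $0<b<1$. This paper determines how well the algorithm can perform when the best action may be only slightly better than the others. The worst-case regret over $T$ iterations has exact order $T^{\max\{b,1-b\}}$, except at $b=1/2$, where the order is $\sqrt T\ln T$. No deterministic tuning sequence achieves $o(\sqrt T\ln T)$, and a constant tuning parameter cannot beat $T^{2/3}$, even if it is chosen with knowledge of $T$. We also find the exact order of the number of iterations needed for $\eps$-optimality when the gap $\Delta$ is small. It grows like $\Delta^{-2}$, whereas the existing bound grows at least like $\Delta^{-2/(1-b)}$.
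\end{abstract}

\section{Introduction}
\label{S:intro}

A learning automaton repeatedly chooses one of finitely many actions and is rewarded with an unknown probability that depends on its choice. Its task is to concentrate on the action with the largest reward probability. The \emph{pursuit learning algorithm}, which grew out of the estimator algorithms of \citet{ts1985}, is among the simplest ways to do this. It samples actions from a probability vector, and after each play it moves that vector a fraction $\lambda_t$ of the way towards the action with the best empirical record. It uses no confidence bounds, posterior distributions or importance weights. In the bandit literature it is regarded as a heuristic, and \citet{kp2014} list it among those whose theory is poorly understood.

\citet{mt2012} identified a gap in the earlier convergence proofs for pursuit learning. They repaired it using the vanishing sequence $\lambda_t=1-\theta^{1/t}$, $\theta\in(e^{-1},1)$, and bounded the number of iterations required. They also observed that this bound exceeds what is seen in simulations by orders of magnitude, and that it depends on the unknown gap between the two best actions. Their work leaves three questions. How many iterations are really needed? How should $\theta$ be chosen when the gap is unknown? Would some other tuning sequence do better?

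We answer these questions with matching upper and lower bounds. The best choice for worst-case regret is $\theta=e^{-1/2}$, which gives order exactly $\sqrt T\ln T$ over $T$ iterations. Every other $\theta$ loses a power of $T$. The minimax order over all algorithms is $\sqrt T$ \citep{acfs2002, ab2009}, and it can be attained without knowing $T$ \citep{dp2016}. So pursuit learning, unmodified, is within a logarithm of optimal. Our main lower bound shows that no tuning sequence, however irregular, can remove or reduce that logarithm.

The upper bounds rest on a feature that the existing bounds do not use. An action that leads even briefly keeps an increased sampling probability long after it has lost the lead. For this reason an optimal action is sampled far more often than its guaranteed minimum rate suggests. Section~\ref{S:pl} describes the algorithm and the earlier results, Section~\ref{S:analysis} contains the main theorems and the regret analysis, and Appendix~\ref{S:iterations} treats the number of iterations.

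\section{Pursuit learning algorithm}
\label{S:pl}

\subsection{Notation and description of the algorithm}
\label{SS:notation}

There are $r\geq2$ actions, labelled $1,\ldots,r$. An \emph{environment} is a vector $d\in[0,1]^r$, and each play of action $i$ gives an independent Bernoulli$(d_i)$ reward. A \emph{tuning sequence} is any deterministic sequence $\lambda_1,\lambda_2,\ldots$ in $[0,1)$. Algorithm~\ref{algo:pl} is the version of pursuit learning studied by \citet{rs1996} and \citet{mt2012}. We call $m(t)$ the \emph{leader}. Ties may be broken by any rule, possibly randomized, based on the observed history. The $\sigma$-algebra generated by the history through iteration $t$ is $\A_t$.

\begin{algorithm}[ht]
\smallskip
\begin{enumerate}
\item Put $\pi_i(0)=1/r$ and $N_i(0)=0$. Let $\dhat_i(0)$ be the average reward in a fixed number $k_0\geq1$ of preliminary plays of action $i$.
\item For $t=1,2,\ldots$:
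\begin{enumerate}
\item Draw an action $\alpha(t)$ from $\pi(t-1)$ and receive its reward $X(t)$.
\item Let $N_i(t)$ be the number of plays of action $i$ in iterations $1,\ldots,t$, and $Y_i(t)$ their total reward. Put $\dhat_i(t)=Y_i(t)/N_i(t)$, or $\dhat_i(t)=\dhat_i(0)$ if $N_i(t)=0$.
\item Choose $m(t)\in\arg\max_i\dhat_i(t)$ and put
\[ \pi_i(t)=(1-\lambda_t)\pi_i(t-1)+\lambda_t\ind\{m(t)=i\}. \]
\end{enumerate}
\end{enumerate}
\caption{\bf-- Pursuit Learning.}
\label{algo:pl}
\end{algorithm}

Two deterministic sequences summarize the tuning:
\[ w_t=\prod_{s=1}^t(1-\lambda_s)^{-1}\quad(w_0=1),\qquad A_t=\sum_{s=0}^{t-1}\frac1{w_s}. \]
Solving the recursion in Step 2(c) gives
\begin{equation}
\label{eq:Z}
Z_i(t):=w_t\pi_i(t)=\frac1r+\sum_{s=1}^t(w_s-w_{s-1})\ind\{m(s)=i\}.
\end{equation}
Thus $Z_i$ is nondecreasing, and it increases only when $i$ is the leader. For $z\geq1/r$, define the stopping time
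\[ \tau_i(z)=\inf\{t:Z_i(t)>z\}. \]
Then $\tau_i(z)\geq1$, and $m(\tau_i(z))=i$ whenever $\tau_i(z)$ is finite.

The tuning sequence of \citet{mt2012} is
\begin{equation}
\label{eq:lambda}
\lambda_t=1-\theta^{1/t},\qquad \theta=e^{-b},\quad 0<b<1.
\end{equation}
In this case $w_t=\exp(b\sum_{s\leq t}s^{-1})$, so that
\begin{equation}
\label{eq:orders}
w_t\asymp t^b,\qquad w_t-w_{t-1}\asymp t^{b-1},\qquad A_t\asymp t^{1-b},\qquad t\geq1.
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants implied by $\asymp$, depend only on $r$, $k_0$ and, when \eqref{eq:lambda} is assumed, $\theta$. Any further dependence is indicated. We write $\|\cdot\|_q$ for the $L^q$ norm and $x^\pm=\max\{\pm x,0\}$.

\subsection{Regret and $\eps$-optimality}
\label{SS:conv}

The algorithm is $\eps$-optimal if the sampling probability of the best action tends to 1 in probability. We use two quantitative versions of this property. The first counts the reward lost along the way.

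\begin{definition}
\label{def:regret}
The regret in environment $d$ and the worst-case regret are
\[ R_T(d)=\sum_{i=1}^r\bigl(\max_jd_j-d_i\bigr)\,\E N_i(T),\qquad \Reg_T=\sup_{d\in[0,1]^r}R_T(d). \]
\end{definition}

Note that $\E N_i(T)=\sum_{t=0}^{T-1}\E\pi_i(t)$. Counting the preliminary plays would add at most $rk_0$ to the regret. The second version is the number of iterations, in the worst case over environments with a given gap.

\begin{definition}
\label{def:Tstar}
$T^\star(\eps,\delta,\Delta)$ is the least integer $T$ with the following property. Whenever $d\in[1/4,3/4]^r$ and $d_i\geq d_j+\Delta$ for all $j\neq i$,
\[ \prob\{\pi_i(t)>1-\eps\}>1-\delta,\quad\forall\;t>T. \]
\end{definition}

\subsection{Existing bounds}
\label{SS:old}

\citet{rs1996} gave finite-time bounds, in terms of the gap, for a sufficiently small constant tuning parameter. After the correction by \citet{mt2012}, \citet{zgoj2014} proved $\eps$-optimality for an absorbing version with a constant parameter, and \citet{zjog2020} analyzed the finite-time behavior of the discretized version. These results concern a given environment. We know of no earlier sharp bound for pursuit learning that is uniform in the gap.

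The argument of \citet{mt2012} uses the deterministic inequality $\pi_i(t)\geq1/(rw_t)$. It requires a time $T$ with
\[ \sum_{t\geq T}\Bigl(1-\frac{1-e^{-h}}{rw_t}\Bigr)^t<\delta, \]
where $h$ is of order $\Delta^2$. For $\delta\leq1/2$, the first term alone forces $T\geq c\Delta^{-2/(1-b)}$, which is of order $\Delta^{-4}$ at $b=1/2$. The same inequality is too weak for a sharp regret bound. It guarantees only about $A_T$ plays of each action, enough to resolve gaps of order $A_T^{-1/2}$. Balancing $A_T$ against $TA_T^{-1/2}$ leads to $T^{2/3}$, the familiar rate for non-adaptive exploration \citep{slivkins2019}.

Regret bounds are available for several related heuristics. \citet{gps2018} obtained worst-case regret of order $\sqrt T$ for an over-penalized two-action version of the direct Narendra--Shapiro automaton. Recent work treats policy gradient \citep{lattimore2026} and regularized greedy rules \citep{zlw2026}. None of these covers pursuit learning, whose state includes both the estimates and a slowly moving probability vector.

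\section{A worst-case analysis of pursuit learning}
\label{S:analysis}

\subsection{A martingale result}
\label{SS:martingale}

The following lemma is used for both the upper and the lower bounds. It is proved in Appendix~\ref{S:proof}.

\begin{lemma}
\label{lem:mart}
Let $M$ be a martingale with $M_0=0$ and $|M_{t+1}-M_t|\leq1$, and put $v_t=\E\{(M_{t+1}-M_t)^2\mid\A_t\}$. Let $V$ be an adapted nondecreasing process with $V_0=0$ and $\E\{V_{t+1}-V_t\mid\A_t\}=v_t$. Let $\tau$ be a bounded stopping time.
\begin{enumerate}
\item[\rm(a)] For all $y>0$, $\prob\{V_\tau\geq y^2\}\leq(1+3\E|M_\tau|)/y$.
\item[\rm(b)] Suppose that $q>1$, $h\geq1$, and
\[ \Bigl\|\sum_{t<\tau}v_t\ind\{M_t>xV_t\}\Bigr\|_q\leq\frac hx,\quad\forall\;x>0. \]
Then $\E|M_\tau|\leq C_qh$.
\end{enumerate}
\end{lemma}

Part (a) is a version of the weak-type inequality of \citet{burkholder1966}. Part (b) is related to persistence estimates for one-sided moving boundaries \citep{uchiyama1980, dsw2018}, with a bound on occupation times in place of a boundary that may not be crossed.

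\subsection{Main results}
\label{SS:main}

The first theorem gives the worst-case regret for every $\theta\in(e^{-1},1)$.

\begin{theorem}
\label{thm:regret}
Suppose $\lambda_t$ satisfies \eqref{eq:lambda}. Then, for $T\geq2$,
\[ \Reg_T\asymp\begin{cases}T^{1-b}&\text{if }0<b<1/2,\\ \sqrt T\,\ln T&\text{if }b=1/2,\\ T^b&\text{if }1/2<b<1.\end{cases} \]
\end{theorem}

The second shows that the order attained at $b=1/2$ cannot be improved by tuning. It assumes no monotonicity or regularity.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$, depending only on $r$ and $k_0$, such that the following hold.
\begin{enumerate}
\item[\rm(a)] For every tuning sequence,
\[ \limsup_{T\to\infty}\frac{\Reg_T}{\sqrt T\,\ln T}\geq c. \]
\item[\rm(b)] For every $T\geq1$ and every constant sequence $\lambda_t\equiv\lambda$, we have $\Reg_T\geq cT^{2/3}$.
\end{enumerate}
\end{theorem}

The third gives the number of iterations, sharply in all three parameters.

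\begin{theorem}
\label{thm:iterations}
Suppose $\lambda_t$ satisfies \eqref{eq:lambda}. There is a constant $\delta_0>0$ such that, for $0<\eps\leq1/2$ and $0<\Delta\leq\delta\leq\delta_0$,
\[ T^\star(\eps,\delta,\Delta)\asymp\eps^{-1/b}\,\delta^{-2b/(1-b)}\,\Delta^{-2}. \]
The upper bound holds for all $\eps,\delta,\Delta\in(0,1/2]$.
\end{theorem}

In particular, $T^\star\asymp(\eps\delta\Delta)^{-2}$ in this range when $\theta=e^{-1/2}$. Theorems~\ref{thm:regret} and~\ref{thm:lower} are proved in the next two subsections, and Theorem~\ref{thm:iterations} in Appendix~\ref{S:iterations}.

\subsection{Upper bounds}
\label{SS:upper}

Assume \eqref{eq:lambda}, and label the actions so that $d_1=\max_id_i$. The maximum need not be unique, and everything in this subsection holds for arbitrary initial estimates $\dhat_i(0)$. For $x>0$, define
\begin{align*}
U_i(x)&=\sum_{t\geq0}\pi_i(t)\ind\{|\dhat_i(t)-d_i|>x\},\\
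L_i(x)&=\{t\geq1:m(t)=i,\ \dhat_i(t)>d_i+x\}.
\end{align*}
The first lemma says that an overestimated action cannot lead for long.

\begin{lemma}
\label{lem:over}
{\rm(a)} For $q\geq1$ and $x>0$, $\|U_i(x)\|_q\leq C_qx^{-2}$.

{\rm(b)} Suppose the nonnegative, possibly random, numbers $a_t$ and $\Gamma$ satisfy $a_sa_tw_t\leq\Gamma\,(w_s-w_{s-1})$ for all $1\leq s\leq t$. Then
\[ \sum_{t\in L_i(x)}a_t\leq\{2\Gamma U_i(x)\}^{1/2}. \]
\end{lemma}

\begin{proof}
(a) We may assume $x<1$, since otherwise $U_i(x)=0$. Put $\xi_t=\ind\{\alpha(t+1)=i,\ |\dhat_i(t)-d_i|>x\}$. Each value of $N_i(t)$ contributes at most once to $\sum_t\xi_t$. So if $\sum_t\xi_t>k$ for an integer $k\geq1$, then for some $n\geq k$ the average of the first $n$ rewards of action $i$ differs from $d_i$ by more than $x$. By the maximal form of the inequality of \citet{hoeffding1963}, this has probability at most $2e^{-2kx^2}$. Hence $\|\sum_t\xi_t\|_q\leq C_qx^{-2}$. The claim follows from the inequality $\|\sum_t\E(\xi_t\mid\A_t)\|_q\leq C_q\|\sum_t\xi_t\|_q$, which holds for any nonnegative $\xi_t$ \citep{bdg1972}.

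(b) Write $L=L_i(x)$. By \eqref{eq:Z},
\[ \Bigl(\sum_{t\in L}a_t\Bigr)^2\leq2\Gamma\sum_{t\in L}\frac1{w_t}\sum_{s\in L,\,s\leq t}(w_s-w_{s-1})\leq2\Gamma\sum_{t\in L}\pi_i(t)\leq2\Gamma U_i(x).\qedhere \]
\end{proof}

Now let $S(t)=Y_1(t)-N_1(t)d_1$ and $\sigma^2=d_1(1-d_1)$. Lemma~\ref{lem:mart} applies to the martingale $S$ with $v_t=\sigma^2\pi_1(t)$ and $V_t=\sigma^2N_1(t)$. The key observation is that whenever an optimal action is overestimated, the leader is overestimated by at least as much.

\begin{lemma}
\label{lem:S}
Let $z\geq1/r$, $T\geq1$ and $\tau=\tau_1(z)\wedge T$. Then, for any $q>1$,
\[ 1+\E|S(\tau)|\leq\begin{cases}Cz^{1/(2b)}&\text{if }b\geq1/2,\\ C_q\,z\,\|\tau^{1/2-b}\|_q&\text{if }b\leq1/2.\end{cases} \]
In particular, $1+\E|S(\tau)|\leq CzT^{1/2-b}$ if $b\leq1/2$.
\end{lemma}

\begin{proof}
The right-hand side is bounded away from zero, so it suffices to bound $\E|S(\tau)|$. We may assume $\sigma>0$. Put $a_t=\pi_1(t)\ind\{t<\tau\}$. Then $a_tw_t\leq z$ and $a_s\leq\min\{1,z/w_s\}$, so \eqref{eq:orders} gives
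\[ \frac{a_sa_tw_t}{w_s-w_{s-1}}\leq Cz\min\{s^{1-b},zs^{1-2b}\}\ind\{s<\tau\}. \]
If $b\geq1/2$, considering $s\leq z^{1/b}$ and $s>z^{1/b}$ separately shows that Lemma~\ref{lem:over}(b) applies with $\Gamma=Cz^{1/b}$. If $b\leq1/2$, it applies with $\Gamma=Cz^2\tau^{1-2b}$.

If $S(t)>xV_t$, then $N_1(t)\geq1$ and
\[ \dhat_{m(t)}(t)\geq\dhat_1(t)>d_1+\sigma^2x\geq d_{m(t)}+\sigma^2x. \]
Thus $t\in\bigcup_iL_i(\sigma^2x)$, and
\[ \sum_{t<\tau}v_t\ind\{S(t)>xV_t\}\leq\sigma^2\sum_{i=1}^r\{2\Gamma U_i(\sigma^2x)\}^{1/2}. \]
By H\"older's inequality and Lemma~\ref{lem:over}(a), the $L^{(1+q)/2}$ norm of the right-hand side is at most $C_q\|\Gamma^{1/2}\|_q/x$. Now apply Lemma~\ref{lem:mart}(b).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:regret}]
Fix an action $i$ and put $\eta=(d_1-d_i)/3$. We may assume $\eta\geq1/T$, since otherwise $i$ contributes at most 3 to the regret. Let
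\[ B(t)=\{\dhat_1(t)<d_1-\eta\}. \]
If $m(t)=i$, then either $B(t)$ occurs or $t\in L_i(\eta)$. Apply Lemma~\ref{lem:over} with $a_t=(w_t-w_{t-1})\ind\{t<T\}$ and $\Gamma=CT^{(2b-1)^+}$. By \eqref{eq:Z},
\[ \E Z_i(T-1)\leq1+\frac{CT^{(b-1/2)^+}}{\eta}+D,\qquad D:=\sum_{t=1}^{T-1}(w_t-w_{t-1})\prob\{B(t)\}. \]
Since $\E N_i(T)\leq A_T\,\E Z_i(T-1)$, it follows that
\begin{equation}
\label{eq:contribution}
(d_1-d_i)\E N_i(T)\leq CT^{1-b}\bigl(T^{(b-1/2)^+}+\eta D\bigr).
\end{equation}

To bound $D$, let $n\geq1$, $z\geq1/r$ and $\tau=\tau_1(z)\wedge n$. We claim that
\begin{equation}
\label{eq:J}
J(z):=\E\sum_{t<\tau}\pi_1(t)\ind_{B(t)}\leq C\min\Bigl\{\frac1{\eta^2},\ \frac{1+\E|S(\tau)|}{\eta}\Bigr\}.
\end{equation}
The first bound follows from Lemma~\ref{lem:over}(a). For the second, put $\kappa=\min\{1,\eta/\sigma^2\}$, with $\kappa=1$ if $\sigma=0$, and
\[ F_t=\exp[-\kappa\{S(t)+\eta N_1(t)\}]. \]
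Since $e^y\leq1+y+3y^2/4$ for $|y|\leq1$, a reward $X$ from action 1 satisfies
\[ \E e^{-\kappa(X-d_1+\eta)}\leq e^{3\kappa^2\sigma^2/4-\kappa\eta}\leq e^{-\kappa\eta/4}\leq1-\kappa\eta/8. \]
Hence $\E(F_{t+1}\mid\A_t)\leq F_t-\kappa\eta\pi_1(t)F_t/8$. Also $F_t\geq1$ on $B(t)$, so optional stopping gives
\[ J(z)\leq\frac{8}{\kappa\eta}\,\E(1-F_\tau). \]
This proves \eqref{eq:J} if $\kappa=1$. If $\kappa<1$, then $\kappa\eta N_1(\tau)=\kappa^2V_\tau$, so $1-F_\tau\leq\kappa|S(\tau)|+\min\{1,\kappa^2V_\tau\}$. By Lemma~\ref{lem:mart}(a),
\[ \E\min\{1,\kappa^2V_\tau\}=\int_0^{1/\kappa}2\kappa^2y\,\prob\{V_\tau\geq y^2\}\,dy\leq2\kappa\,(1+3\E|S(\tau)|), \]
and \eqref{eq:J} follows in this case too.

Next, note that
\[ \frac1{w_t}=\frac{\pi_1(t)}{Z_1(t)}=\pi_1(t)\int_{1/r}^\infty\ind\{t<\tau_1(z)\}\,\frac{dz}{z^2}. \]
Combine this with \eqref{eq:J} and Lemma~\ref{lem:S}, splitting the integral at $z=1/\eta$ when $b\leq1/2$. The result is
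\begin{equation}
\label{eq:Bsum}
\sum_{t<n}\frac{\prob\{B(t)\}}{w_t}=\int_{1/r}^\infty\frac{J(z)}{z^2}\,dz\leq\begin{cases}C\eta^{-1}&\text{if }b>1/2,\\ Cn^{1/2-b}\,\eta^{-1}\ln(e/\eta)&\text{if }b\leq1/2.\end{cases}
\end{equation}

Finally, $w_t-w_{t-1}\leq Ct^{2b-1}/w_t$. Taking $n=T$ in \eqref{eq:Bsum} gives $\eta D\leq CT^{2b-1}$ if $b>1/2$, and $\eta D\leq C\ln T$ if $b=1/2$. If $b<1/2$, the terms of $D$ with $2^k\leq t<2^{k+1}$ sum to at most
\[ C\min\bigl\{2^{kb},\ 2^{k(b-1/2)}\eta^{-1}\ln(e/\eta)\bigr\}. \]
Summing over $k$ gives $D\leq C\{\eta^{-1}\ln(e/\eta)\}^{2b}\leq C/\eta$. Substitute these bounds in \eqref{eq:contribution} and sum over $i$.
\end{proof}

\subsection{Lower bounds}
\label{SS:lower}

In this subsection the tuning sequence is arbitrary. We first study how an action can fall behind when all actions are equally good. We then make that action slightly better than the others, by a change of measure in the manner of \citet{lr1985}.

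Under the law $\prob^0$, a number $p$ is drawn uniformly from $[1/4,1/2]$, every $d_i$ equals $p$, and all the preliminary rewards are set to zero. The filtration $\A_t$ does not reveal $p$. With $Y(t)=\sum_iY_i(t)$, the conditional density of $p$ given $\A_t$ is
\[ f_t(x)\propto x^{Y(t)}(1-x)^{t-Y(t)},\qquad 1/4\leq x\leq1/2. \]
Let $\mu_t$ be its mean, and define
\[ M_i(t)=Y_i(t)-N_i(t)\mu_t=\E^0\{Y_i(t)-N_i(t)p\mid\A_t\}. \]
This is a Bernoulli analogue of the statistic used by \citet{rs1974} to compare two adaptively sampled normal populations.

\begin{lemma}
\label{lem:null}
Under $\prob^0$, $M_i$ is a martingale with increments bounded by $6$ and conditional variances $v_i(t)\geq\pi_i(t)\{1-\pi_i(t)\}/7$. Moreover,
\begin{equation}
\label{eq:qv}
\sum_{s<t}\{M_i(s+1)-M_i(s)\}^2\leq73N_i(t),
\end{equation}
and, for every bounded stopping time $\tau\geq1$,
\begin{equation}
\label{eq:leader}
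\E^0\bigl[M_i(\tau)^-\,\ind\{m(\tau)=i\}\bigr]\leq5/4.
\end{equation}
\end{lemma}

\begin{proof}
Bayes' rule gives $\mu_{t+1}-\mu_t=\gamma_t\{X(t+1)-\mu_t\}$, where $\gamma_t$ is the variance of $f_t$ divided by $\mu_t(1-\mu_t)$. With $\xi=\ind\{\alpha(t+1)=i\}$, it follows that
\begin{equation}
\label{eq:increment}
M_i(t+1)-M_i(t)=\{(1-\gamma_t)\xi-\gamma_tN_i(t)\}\{X(t+1)-\mu_t\}.
\end{equation}
Given $\A_t$, the two factors are independent and the second has mean zero.

A density $f$ on an interval with $-(\ln f)''\geq t$ has variance at most $1/t$ \citep{bl1976}, and this applies to $f_t$. The variance of $f_t$ is also at most $1/64$, and $\mu_t(1-\mu_t)\geq3/16$. Hence $\gamma_t\leq\min\{1/12,6/t\}$. The bound on the increments follows, as does
\[ v_i(t)\geq\tfrac3{16}\bigl(\tfrac{11}{12}\bigr)^2\pi_i(t)\{1-\pi_i(t)\}. \]
By \eqref{eq:increment}, the left-hand side of \eqref{eq:qv} is at most
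\[ N_i(t)+36\sum_{s\geq1}\min\{1,N_i(t)/s\}^2\leq73N_i(t). \]

If $m(t)=i$, then $Y_i(t)\geq N_i(t)Y(t)/t$, and so $M_i(t)^-\leq\{Y(t)-t\mu_t\}^-$. Integrating the identity $\{Y(t)-tx\}f_t(x)=x(1-x)f_t'(x)$ by parts gives
\[ Y(t)-t\mu_t=\tfrac14f_t(\tfrac12)-\tfrac3{16}f_t(\tfrac14)-(1-2\mu_t)\geq-\tfrac3{16}f_t(\tfrac14)-\tfrac12. \]
By Bayes' rule, $f_t(1/4)$ is a martingale with mean 4. This proves \eqref{eq:leader}.
\end{proof}

Define
\[ H_i(z,t)=\E^0M_i(\tau_i(z)\wedge t)^-=\tfrac12\E^0|M_i(\tau_i(z)\wedge t)|,\qquad H=\max\{H_1,H_2\}. \]
These functions are nondecreasing in $z$ and $t$.

For $0<\beta\leq1$, define a law $\prob^{i,\beta}$ as follows. Draw $p$ as before, set $d_i=pe^\beta/(1-p+pe^\beta)$ and $d_j=p$ for $j\neq i$, and run Algorithm~\ref{algo:pl} with its usual preliminary plays. All these environments lie in $[1/4,3/4]^r$. Since $\partial d_i/\partial\beta=d_i(1-d_i)$, the gap $d_i-p$ lies in $[\beta/6,\beta/4]$. The next lemma bounds from below the chance that the best action is left behind.

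\begin{lemma}
\label{lem:trap}
Suppose $H_i(z,t)\geq30$. Then $zA_t\geq1$ and, for $0<\beta\leq(zA_t)^{-1/2}$,
\[ \prob^{i,\beta}\bigl\{m(t)\neq i,\ Z_i(t)\leq z,\ N_i(t)\leq3\beta^{-2}\bigr\}\geq c\,\beta H_i(z,t). \]
\end{lemma}

\begin{proof}
Write $M=M_i$, $h=H_i(z,t)$, $\tau=\tau_i(z)\wedge t$ and $n=\beta^{-2}$. We have $\sum_{s<\tau}\pi_i(s)\leq zA_t\leq n$. By \eqref{eq:qv}, $h^2\leq\E^0M(\tau)^2\leq73zA_t$, so $n\geq zA_t\geq1$.

The process $\exp\{N_i(s)-2\sum_{u<s}\pi_i(u)\}$ is a supermartingale, so $\prob^0\{N_i(\tau)>3n\}\leq e^{-n}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:many}
\E^0\bigl[M(\tau)^-\ind\{N_i(\tau)>3n\}\bigr]\leq(73ne^{-n})^{1/2}\leq6.
\end{equation}

Let $\nu$ be the minimum of $\tau$ and the first time that $N_i$ exceeds $3n$. Let $\nu'$ be the first time that $M\leq-\sqrt n$. Doob's inequality gives $\prob^0\{\nu'\leq\nu\}\leq h/\sqrt n$. On the event $\{\nu'\leq\nu\}$ we have $M(\nu')\geq-7\sqrt n$. On the same event, \eqref{eq:qv} shows that $W=M(\nu)-M(\nu')$ satisfies $\E^0(W^2\mid\A_{\nu'})\leq292n$.

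Put $K=2400$. If $M(\nu)^->K\sqrt n$, then $\nu'\leq\nu$ and $|W|\geq M(\nu)^-/2$, so that $M(\nu)^-\leq4W^2/(K\sqrt n)$. Therefore
\begin{equation}
\label{eq:deep}
\E^0\bigl[M(\nu)^-\ind\{M(\nu)^->K\sqrt n\}\bigr]\leq\frac h{\sqrt n}\cdot\frac{4\cdot292\,n}{K\sqrt n}\leq\frac h2.
\end{equation}

Consider the $\A_t$-measurable event
\[ G=\{m(\tau)\neq i,\ N_i(\tau)\leq3n,\ M(\tau)\geq-K\sqrt n\}. \]
Since $\nu=\tau$ when $N_i(\tau)\leq3n$, the bounds \eqref{eq:leader}, \eqref{eq:many} and \eqref{eq:deep} give
\[ K\sqrt n\,\prob^0(G)\geq\E^0\{M(\tau)^-\ind_G\}\geq h-\tfrac54-6-\tfrac h2\geq\tfrac h4. \]
On $G$ we have $\tau\neq\tau_i(z)$, so $\tau=t$ and $Z_i(t)\leq z$. Thus $G$ is contained in the event in the statement.

Under $\prob^{i,\beta}$, given $p$, all the preliminary rewards are zero with probability at least $4^{-rk_0}$. Given $p$ and this event, the log-likelihood ratio of $\prob^{i,\beta}$ to $\prob^0$ on $\A_t$ is
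\[ \ell=\beta Y_i(t)-N_i(t)\ln(1-p+pe^\beta)\geq\beta\{Y_i(t)-N_i(t)p\}-\beta^2N_i(t)/8, \]
by Hoeffding's lemma. So $\E^0(\ell\mid\A_t)\geq-K-1$ on $G$. Jensen's inequality now gives $\prob^{i,\beta}(G)\geq4^{-rk_0}e^{-K-1}\prob^0(G)$.
\end{proof}

We next show that $H$ cannot be small at all levels $z$. Let $\Z=\{2^k/r:k\geq0\}$. Sums over $y$ or $z$ will run over $\Z$. Define the nondecreasing function
\[ \Psi(t)=\sum_z\frac{H(z,t)}{z}\,\ind\{H(z,t)\geq30\}. \]

\begin{lemma}
\label{lem:levels}
{\rm(a)} If $s\geq1$, $y\in\Z$, $y\geq w_{s-1}$ and $\rho>1/2$, then
\[ \sqrt s\leq C_\rho\sum_{z\leq y}(y/z)^\rho\{1+H(z,s)\}. \]

{\rm(b)} If $A_s$ exceeds a sufficiently large constant, then $H(2w_s,s)\geq30$.

{\rm(c)} For every $t\geq1$, $\sum_{u=1}^tA_uu^{-3/2}\leq C\{1+\Psi(t)\}$.
\end{lemma}

\begin{proof}
Let $s$ and $y$ be as in (a). For $0\leq u<s$, choose $i\in\{1,2\}$ with $\pi_i(u)\leq1/2$, and let $z$ be the least element of $\Z$ with $z\geq Z_i(u)$. Then $z\leq y$, $u<\tau_i(z)$ and, by Lemma~\ref{lem:null},
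\[ \frac1{w_u}=\frac{\pi_i(u)}{Z_i(u)}\leq\frac{2\pi_i(u)}z\leq\frac{28v_i(u)}z. \]
Summing over $u$ gives
\[ A_s\leq28\sum_{i=1}^2\sum_{z\leq y}\frac1z\sum_{u<\tau_i(z)\wedge s}v_i(u). \]
Take any weights $\omega_z>0$ with $\sum_{z\leq y}\omega_z\leq1$. On every sample path, the innermost sum is at least $z\omega_zA_s/56$ for some pair $(i,z)$. Apply Lemma~\ref{lem:mart}(a) to $M_i/6$, with $V$ the sum of its conditional variances. A union bound yields
\begin{equation}
\label{eq:weights}
\sqrt{A_s}\leq C\sum_{z\leq y}\frac{1+H(z,s)}{\sqrt{z\omega_z}}.
\end{equation}

For (a), take $\omega_z=c_\rho(z/y)^{2\rho-1}$ and use $A_s\geq s/y$. For (b), take $y\in\Z\cap[w_s,2w_s)$ and $\omega_z=cz^{-1/2}$. If $H(2w_s,s)<30$, then \eqref{eq:weights} gives $\sqrt{A_s}\leq C\sum_zz^{-1/4}\leq C$.

For (c), given $y\in\Z$ with $y\geq1$, let $s_y$ be the largest $s\leq t$ with $w_{s-1}\leq y$. By (a) with $\rho=3/4$,
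\[ \sum_{y\geq1}\frac{\sqrt{s_y}}y\leq C\sum_z\frac{1+H(z,t)}z\sum_{y\geq z}(z/y)^{1/4}\leq C\{1+\Psi(t)\}. \]
On the other hand, $\sqrt{s_y}\geq\frac12\sum_{s\leq s_y}s^{-1/2}$ and $\sum_{u\geq s}u^{-3/2}\leq3s^{-1/2}$. Interchanging the order of summation twice gives
\[ \sum_{y\geq1}\frac{\sqrt{s_y}}y\geq\frac12\sum_{s=1}^t\frac{s^{-1/2}}{w_{s-1}}\geq\frac16\sum_{u=1}^tA_uu^{-3/2}.\qedhere \]
\end{proof}

These estimates translate into bounds on the regret. Part (c) below, which averages over all scales of the gap, is the source of the logarithm.

\begin{lemma}
\label{lem:regret}
{\rm(a)} $\Reg_T\geq A_T/2\geq1/2$ and $\Reg_T\geq cT/A_T^2$.

{\rm(b)} If $H(z,T)\geq30$ and $6zA_T\leq T$, then $\Reg_T\geq cTH(z,T)/(zA_T)$.

{\rm(c)} If $1\leq s<t_1<t_2<T$, $w_{t_1}\geq2w_s$ and $A_T\geq2A_{t_2}$, then
\[ \Reg_T\ln T\geq c\,A_T\,\Psi(s)\sum_{t=t_1}^{t_2}A_t^{-2}. \]
\end{lemma}

\begin{proof}
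(a) The environment $(1,0,\ldots,0)$ and the bound $\pi_i(t)\geq1/(rw_t)$ give the first claim. For the second, take $d=(2\eta,\eta,0,\ldots,0)$ with $\eta=1/(4A_T)$. With probability at least $2^{-k_0}\eta/r$, we have $\dhat_1(0)=0$, $\alpha(1)=2$ and $X(1)=1$. Then $\dhat_2(t)>0$ for all $t\geq1$, so $\pi_1(t)=1/(rw_t)\leq1/2$ until action 1 earns a reward. The conditional probability that it earns one by time $T$ is at most $2\eta A_T/r\leq1/4$. Hence $R_T(d)\geq c\eta^2T$.

(b) Apply Lemma~\ref{lem:trap} with $t=T$, $\beta=(zA_T)^{-1/2}$, and $i$ attaining $H(z,T)$. On the event there, at least $T/2$ plays go to actions whose gap is at least $\beta/6$.

(c) Let $Q(\beta)$ be the sum over $i=1,2$ of the expected regret under $\prob^{i,\beta}$. Then $Q(\beta)\leq\min\{2\Reg_T,\beta T\}$, so
\begin{equation}
\label{eq:average}
\int_0^1Q(\beta)\,\frac{d\beta}\beta\leq1+2\Reg_T\ln T\leq C\Reg_T\ln T.
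\end{equation}
For $u\geq t_2$, \eqref{eq:Z} gives $1-\pi_i(u)\geq w_u^{-1}\sum_{t\leq t_2}(w_t-w_{t-1})\ind\{m(t)\neq i\}$. Summing over $t_2\leq u<T$, we obtain
\[ \frac{Q(\beta)}\beta\geq\frac{A_T}{12}\sum_{t=s+1}^{t_2}(w_t-w_{t-1})\sum_{i=1}^2\prob^{i,\beta}\{m(t)\neq i\}. \]
Fix $t>s$. For each $z\in\Z$ with $H(z,t)\geq30$, apply Lemma~\ref{lem:trap} on the interval $(2zA_t)^{-1/2}<\beta\leq(zA_t)^{-1/2}$. These intervals are disjoint subsets of $(0,1]$, so
\[ \int_0^1\sum_{i=1}^2\prob^{i,\beta}\{m(t)\neq i\}\,d\beta\geq\frac{c\Psi(t)}{A_t}\geq\frac{c\Psi(s)}{A_t}. \]
Finally, $A_{t+1}-A_t=1/w_t$ and $A_{t+1}\leq2A_t$. Summation by parts gives
\[ \sum_{t=s+1}^{t_2}\frac{w_t-w_{t-1}}{A_t}\geq\sum_{t=s+1}^{t_2}(w_t-w_s)\Bigl(\frac1{A_t}-\frac1{A_{t+1}}\Bigr)\geq\frac14\sum_{t=t_1}^{t_2}A_t^{-2}. \]
Combining the last three displays with \eqref{eq:average} proves (c).
\end{proof}

We record one consequence. If $A_T\to\infty$ and $A_T=o(T)$, then Lemmas~\ref{lem:levels}(b) and~\ref{lem:regret}(b) show that
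\begin{equation}
\label{eq:tradeoff}
\Reg_T\geq c'\,T/A_T\quad\text{for all large }T,
\end{equation}
where $c'>0$ may depend on the tuning sequence.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:regret}]
Since $\Reg_T\geq1/2$, it suffices to consider large $T$. Recall that $A_t\asymp t^{1-b}$. For $b<1/2$ use $\Reg_T\geq A_T/2$, and for $b>1/2$ use \eqref{eq:tradeoff}. For $b=1/2$, apply Lemma~\ref{lem:regret}(c) with $s=\lceil T^{1/4}\rceil$, $t_1=s^2$ and $t_2=s^3$. Here $\sum_{t=t_1}^{t_2}A_t^{-2}\geq c\ln T$, and $\Psi(s)\geq c\ln T$ by Lemma~\ref{lem:levels}(c). So $\Reg_T\geq c\sqrt T\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Suppose that $\Reg_T\leq c_0\sqrt T\ln T$ for all large $T$, where $c_0\leq1$. We shall reach a contradiction if $c_0$ is small enough.

Lemma~\ref{lem:regret}(a) shows that $A_T\to\infty$ and $A_T=o(T)$. Together with \eqref{eq:tradeoff}, it gives
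\begin{equation}
\label{eq:apriori}
c'\sqrt t/\ln t\leq A_t\leq2\sqrt t\ln t\quad\text{for all large }t.
\end{equation}
Hence $w_t\geq t/A_t\geq\sqrt t/(2\ln t)$ for large $t$. For large $s$ and $u=\lceil s^{3/2}\rceil$, we also have $A_u/2\leq A_u-A_s\leq u/w_s$, so $w_s=O(s^{3/4}\ln s)$. It follows that
\begin{equation}
\label{eq:separation}
w_{s^2}\geq2w_s\quad\text{and}\quad A_{s^2}\geq2A_s\quad\text{for all large }s.
\end{equation}

Let $n_j=2^{4^j}$, so that $n_{j+1}=n_j^4$, and define
\[ I_j=\sum_{t=n_j}^{n_j^2}A_t\,t^{-3/2}. \]
By \eqref{eq:apriori}, $\liminf_jI_j>0$. Lemma~\ref{lem:levels}(c) then shows that $\Psi(t)\to\infty$, and that $\Psi(n_{j-1}^2)\geq cI_{j-1}$ for large $j$. H\"older's inequality gives
\[ I_j^2\sum_{t=n_j}^{n_j^2}A_t^{-2}\geq\Bigl(\sum_{t=n_j}^{n_j^2}\frac1t\Bigr)^3\geq c\,64^j. \]
For large $j$, \eqref{eq:separation} allows us to apply Lemma~\ref{lem:regret}(c) with $s=n_{j-1}^2$, $t_1=n_j$, $t_2=n_j^2$ and any $T\geq n_{j+1}$. We obtain
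\[ c_0\sqrt T(\ln T)^2\geq c\,64^jA_T\,I_{j-1}/I_j^2. \]
Multiply by $T^{-3/2}$ and sum over $n_{j+1}\leq T\leq n_{j+1}^2$. The left-hand side becomes at most $Cc_064^j$, so
\[ \frac{I_{j+1}}{I_j}\leq Cc_0\,\frac{I_j}{I_{j-1}}\quad\text{for all large }j. \]
Here $C$ depends only on $r$ and $k_0$. If $Cc_0<1$, then $I_{j+1}/I_j\to0$ and hence $I_j\to0$. This contradicts $\liminf_jI_j>0$.

(b) Again we may assume that $T$ is large. If $\lambda\leq T^{-2/3}$, then $A_T\geq cT^{2/3}$ and Lemma~\ref{lem:regret}(a) applies. So let $\lambda>T^{-2/3}$, and note that $A_T\leq1/\lambda$. Fix a small constant $\lambda_0$. If $\lambda\geq\lambda_0$, Lemma~\ref{lem:regret}(a) gives $\Reg_T\geq c\lambda_0^2T$.

In the remaining case take $s=\lceil1/(2\lambda)\rceil\leq T$, so that $w_{s-1}\leq2$, and take $y\in\Z\cap[2,4)$. Lemma~\ref{lem:levels}(a) gives $\sqrt s\leq C\{1+H(y,T)\}$. If $\lambda_0$ is small enough, then $H(y,T)\geq c\lambda^{-1/2}\geq30$. Also $6yA_T\leq24T^{2/3}\leq T$. By Lemma~\ref{lem:regret}(b), $\Reg_T\geq cT\sqrt\lambda\geq cT^{2/3}$.
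\end{proof}

\section{Discussion}
\label{S:discuss}

\citet{mt2012} argued for a vanishing tuning sequence because their convergence proof needed one. Our results show that it also matters for performance. No constant parameter has worst-case regret below order $T^{2/3}$, while their sequence with $\theta=e^{-1/2}$, that is, $\lambda_t\approx1/(2t)$, has order $\sqrt T\ln T$. They also proposed holding $\lambda_t$ fixed for an initial period, or letting it vanish more slowly. By Theorem~\ref{thm:lower}(a), neither change can improve that order.

Theorem~\ref{thm:iterations} measures how conservative their iteration bound is. For fixed $\eps$ and $\delta$, it is too large by a factor of order at least $\Delta^{-2b/(1-b)}$ as $\Delta\to0$. The theorem also shows that $\eps^{-1/b}$ multiplies the time needed to identify the best action. In Appendix~B of the arXiv version of their paper, the two costs are added. The difference arises because the contraction factor between times $T$ and $T+t$ is given there as $1/w_{T+t}$, whereas by \eqref{eq:Z} it is $w_T/w_{T+t}$.

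Several questions remain. Theorem~\ref{thm:lower}(a) concerns a single deterministic sequence used for all horizons. It does not cover data-dependent tuning, or non-constant sequences redesigned for each $T$. We have treated $r$ as fixed and have not sought useful numerical constants. Finally, for $\delta<\Delta$, Theorem~\ref{thm:iterations} gives only an upper bound.

\appendix

\section{Proof of Lemma \ref{lem:mart}}
\label{S:proof}

(a) We may assume $y>1$. Let $\nu$ be the minimum of $\tau$ and the first time that $|M_t|\geq y$. Then $\E|M_\nu|\leq\E|M_\tau|$ and $|M_\nu|\leq2y$, so $\E V_\nu=\E M_\nu^2\leq2y\E|M_\tau|$. If $V_\tau\geq y^2$, then either $|M_\nu|\geq y$ or $V_\nu\geq y^2$. Markov's inequality bounds the sum of these two probabilities by $3\E|M_\tau|/y$.

(b) Put $\Lambda=\E|M_\tau|/h$. This is finite, and we may assume $\Lambda\geq1$. Choose $a\in(0,1)$ with $2(1-a)<1-1/q$. Let $j(t)$ be the least integer $j\geq0$ with $V_t\leq4^jh^2$, and put $g_t=2^{aj(t)}h$. By (a),
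\[ \prob\{j(\tau)\geq j\}\leq\min\{1,8\Lambda2^{-j}\},\qquad j\geq0, \]
and consequently $\E g_\tau\leq C_qh\Lambda^a$.

For $g\geq1$, define
\[ \phi_g(x)=\int_{-\infty}^x\min\{1,(y/g-2)^+\}\,dy. \]
This function vanishes for $x\leq2g$, and its derivative is $(1/g)$-Lipschitz. It is nonincreasing in $g$ and satisfies $x^+\leq3g+\phi_g(x)$. Now $g_{t+1}\geq g_t$, and $M_t\leq g_t$ implies $M_{t+1}\leq2g_t$. Taylor's formula therefore gives
\[ \E\{\phi_{g_{t+1}}(M_{t+1})\mid\A_t\}\leq\phi_{g_t}(M_t)+\frac{v_t}{2g_t}\ind\{M_t>g_t\}. \]

Sum over $t<\tau$ and group the terms by the value of $j(t)$. If $j(t)=j$ and $M_t>g_t$, then $M_t>x_jV_t$, where $x_j=2^{(a-2)j}/h$. Such terms occur only on the event $\{j(\tau)\geq j\}$. By H\"older's inequality and the hypothesis,
\[ \E\phi_{g_\tau}(M_\tau)\leq\sum_{j\geq0}\frac1{2^{aj}h}\cdot\frac h{x_j}\,(8\Lambda2^{-j})^{1-1/q}=h\sum_{j\geq0}2^{2(1-a)j}(8\Lambda2^{-j})^{1-1/q}. \]
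The series converges by the choice of $a$. Hence
\[ \Lambda h=2\E M_\tau^+\leq6\E g_\tau+2\E\phi_{g_\tau}(M_\tau)\leq C_qh\,(\Lambda^a+\Lambda^{1-1/q}). \]
Both exponents are less than 1, so $\Lambda\leq C_q$. \qed

\section{The exact order of the number of iterations}
\label{S:iterations}

Assume \eqref{eq:lambda} and put $\zeta=(1-b)/(2b)$. We first show that the sampling probability of an optimal action is unlikely to be small, uniformly in time and in the gap.

\begin{lemma}
\label{lem:tail}
Suppose $d_1=\max_id_i\in[1/4,3/4]$. Then, for arbitrary initial estimates,
\[ \prob\{\pi_1(t)\leq x\}\leq Cx^\zeta,\qquad t\geq1,\ x>0. \]
\end{lemma}

\begin{proof}
Fix $T\geq1$, write $\tau(z)=\tau_1(z)\wedge T$, and let
\[ \Lambda=\sup_{z\in\Z}z^{-1/(2b)}\{1+\E|S(\tau(z))|\}<\infty. \]
Let $y\in\Z$. If $\tau(y)\geq t$, then, as in the proof of Lemma~\ref{lem:levels},
\[ A_t\leq2\sum_{z\leq y}\frac1z\sum_{u<\tau(z)}\pi_1(u). \]
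So for some $z\leq y$ the inner sum is at least $cz(z/y)^\zeta A_t$. Apply Lemma~\ref{lem:mart}(a) to $S$, this time with $V_t=\sigma^2\sum_{u<t}\pi_1(u)$, and note that $\sigma^2\geq3/16$. Since $1/(2b)-1/2=\zeta$, a union bound gives
\begin{equation}
\label{eq:tautail}
\prob\{\tau(y)\geq t\}\leq\frac{C\Lambda}{\sqrt{A_t}}\sum_{z\leq y}z^\zeta(y/z)^{\zeta/2}\leq C\Lambda\,(y/t^b)^\zeta.
\end{equation}

We claim that $\Lambda\leq C$. For $b\geq1/2$ this is Lemma~\ref{lem:S}. For $b<1/2$, put $W=\{\tau(y)^b/y\}^\zeta$ and $a=(1-2b)/(1-b)<1$. By \eqref{eq:tautail}, $\prob\{W\geq x\}\leq C\Lambda/x$ for all $x>0$. So $\|W^a\|_q\leq C\Lambda^a$ for a fixed $q\in(1,1/a)$. Since $y\,\tau(y)^{1/2-b}=y^{1/(2b)}W^a$, Lemma~\ref{lem:S} gives $\Lambda\leq C\Lambda^a$, which proves the claim.

Taking $T=t$ in \eqref{eq:tautail} now gives $\prob\{Z_1(t)\leq y\}\leq C(y/w_t)^\zeta$ for $y\in\Z$. This extends to all $y\geq1/r$ by rounding up, and it is trivial for $y<1/r$.
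\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterations}]
We begin with the upper bound. Let $d$ be as in Definition~\ref{def:Tstar}, with best action 1. Put $\eta=\Delta/4$ and fix $t\geq1$. Let $\nu_1$ be the first $u\geq2t$ with $\dhat_1(u)\leq d_1-\eta$. For $i\neq1$, let $\nu_i$ be the first $u\geq2t$ with $\dhat_i(u)\geq d_1-\eta$. If all the $\nu_i$ are infinite, then $m(u)=1$ for all $u\geq2t$.

Put $d_1'=d_1-\eta$, and $d_i'=d_1$ for $i\neq1$. Let $\prob^{(i)}$ be the law obtained by replacing the single coordinate $d_i$ with $d_i'$ after the preliminary plays. Under $\prob^{(i)}$, action $i$ is optimal and $d_i'\in[1/4,3/4]$. The likelihood ratio of $\prob$ to $\prob^{(i)}$ on $\A_u$ is
\[ \exp\bigl[-N_i(u)\{\kl(\dhat_i(u),d_i)-\kl(\dhat_i(u),d_i')\}\bigr], \]
where $\kl$ is the Bernoulli relative entropy. The expression in braces is affine in $\dhat_i(u)$, decreasing if $i=1$ and increasing otherwise. Recall that
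\[ 2(x-y)^2\leq\kl(x,y)\leq\frac{(x-y)^2}{y(1-y)}. \]
So the value of that expression at $d_1-\eta$ is at least $2\eta^2$ if $i=1$, and at least $18\eta^2-16\eta^2/3\geq2\eta^2$ otherwise. Changing measure at time $\nu_i$ gives
\[ \prob\{\nu_i<\infty\}\leq\E^{(i)}e^{-2\eta^2N_i(2t)}. \]

For $t\leq u<2t$ we have $\pi_i(u)\geq c\pi_i(t)$. Successive conditioning, followed by Lemma~\ref{lem:tail} applied to action $i$, yields
\[ \E^{(i)}e^{-2\eta^2N_i(2t)}\leq\E^{(i)}e^{-c\eta^2t\pi_i(t)}=\int_0^\infty e^{-x}\,\prob^{(i)}\Bigl\{\pi_i(t)\leq\frac x{c\eta^2t}\Bigr\}\,dx\leq C(t\Delta^2)^{-\zeta}. \]
Take $t=\lceil C\delta^{-1/\zeta}\Delta^{-2}\rceil$ with $C$ large. Then, with probability greater than $1-\delta$, action 1 leads at every time $u\geq2t$. On that event $1-\pi_1(u)\leq w_{2t}/w_u<\eps$ for all $u>C\eps^{-1/b}t$. Since $1/\zeta=2b/(1-b)$, this is the upper bound.

For the lower bound we first estimate $H$. Given $y\in\Z$ with $y\geq1$, let $s$ be the largest integer with $w_{s-1}\leq y$, so that $s\asymp y^{1/b}$. Under $\prob^0$, given $p$, every action is optimal. The definition of $M_i$, Jensen's inequality and Lemma~\ref{lem:S} therefore give
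\[ 1+H(z,s)\leq C(z/y)^{\rho_0}\sqrt s,\qquad \rho_0=\min\{1,1/(2b)\}>1/2. \]
Apply Lemma~\ref{lem:levels}(a) with a fixed $\rho\in(1/2,\rho_0)$. For a small enough constant $c_1$, the terms with $z\leq c_1y$ contribute at most $\sqrt s/2$ to its right-hand side. The remaining terms contribute at most $C\{1+H(y,s)\}$. Hence there is a constant $y_0\geq2$ such that
\begin{equation}
\label{eq:Hlower}
H(y,s)\geq cy^{1/(2b)}\geq30\quad\text{for }y\geq y_0.
\end{equation}

Put $\beta=6\Delta$, and let $y$ be the least element of $\Z$ with $y^{1/(2b)}\geq C_1\delta/\Delta$. Since $\delta\geq\Delta$, we can choose the constant $C_1$ so large that $y\geq y_0$ and $c\beta H(y,s)\geq\delta$, where $c$ is the constant in Lemma~\ref{lem:trap}. Let $t$ be the largest integer with $\beta^2yA_t\leq1$. If $\delta_0$ is small enough, then
\[ t\asymp\delta^{-2b/(1-b)}\Delta^{-2}\quad\text{and}\quad t/y^{1/b}\asymp\delta^{-2/(1-b)}. \]
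Decreasing $\delta_0$ if necessary, we have $t\geq s$ and $w_t\geq2y$.

By \eqref{eq:Hlower} and Lemma~\ref{lem:trap}, $\prob^{i,\beta}\{\pi_i(t)\leq1/2\}\geq\delta$ for some $i\in\{1,2\}$. The same inequality then holds for some fixed value of $p$. That is, it holds in an environment in $[1/4,3/4]^r$ where action $i$ is best by at least $\beta/6=\Delta$. On the event $\{\pi_i(t)\leq1/2\}$,
\[ 1-\pi_i(u)\geq\frac{w_t}{2w_u}\geq\eps \]
for every $u\geq t$ with $w_u\leq w_t/(2\eps)$. The largest such $u$ is at least $c\eps^{-1/b}t$, and $T^\star(\eps,\delta,\Delta)$ is at least this $u$.
\end{proof}

\end{document}
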